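\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[numbers]{natbib}
\usepackage{enumerate}

\newtheorem{Thm}{Theorem}
\newtheorem{Pro}[Thm]{Proposition}
\theoremstyle{remark}
\newtheorem{Rem}[Thm]{\bf{Remark}}

\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Corr}{\mathrm{Corr}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbf{1}}

\title{A second-moment proof that Gaussian subordinated processes can fail to be strong mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a polynomial of a long-range dependent Gaussian process with regularly varying covariance. Bai and Taqqu showed that it is not strong mixing, even when it is short-range dependent, if a further polynomial transformation brings its Hermite rank strictly below the threshold for long-range dependence. Their proof uses hypercontractivity and a theorem on the growth of variances under strong mixing. We give a short proof which needs neither, and which applies to all square-integrable transformations.
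\end{abstract}

\section*{}
Let $\{Z_i\}$ be a stationary Gaussian sequence with mean $0$ and variance $1$. Assume throughout that its covariance at lag $n\ge1$ is
\begin{equation}\label{eq:cov}
\gamma(n)=n^{2H-2}L(n),\qquad 1/2<H<1,
\end{equation}
with $L$ slowly varying, and in particular positive for large $n$. A function $G$ with $0<\Var[G(Z_0)]<\infty$ has an expansion $G=\sum_{k\ge0}c_kH_k$ in Hermite polynomials, where $k!\,c_k=\E[G(Z_0)H_k(Z_0)]$. Its \emph{Hermite rank} is the least $k\ge1$ with $c_k\ne0$.

Put $X_i=P(Z_i)$, where $P$ has Hermite rank $m$. If $(2H-2)m+1<0$, then $\{X_i\}$ has summable covariances, that is, it is short-range dependent (SRD), and it obeys the central limit theorem of \citet{BM}. Even so, \citet{BT} found that it need not be strong mixing.\footnote{Write $\alpha(N)=\sup|\Prob(A\cap B)-\Prob(A)\Prob(B)|$, with the supremum taken over $A\in\sigma(X_i,\,i\le0)$ and $B\in\sigma(X_i,\,i\ge N)$. Strong mixing means that $\alpha(N)\to0$ as $N\to\infty$.} An earlier example, which is not SRD, is due to \citet{Ros}, who took $P(x)=x^2-1$ and a particular covariance with $H>3/4$.

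Our aim is a simple proof of the following statement. Theorem 1 of \citet{BT} is the case where $P$ and $Q$ are polynomials and $(2H-2)m+1<0$.

\begin{Thm}\label{Thm:main}
Let $\{Z_i\}$ satisfy (\ref{eq:cov}), and let $P$ and $Q$ be measurable functions with $0<\Var[Q(P(Z_0))]<\infty$. If the Hermite rank $r$ of $Q(P(x))$ satisfies
\begin{equation}\label{eq:rank}
(2H-2)r+1>0,
\end{equation}
then $\{X_i=P(Z_i)\}$ is not strong mixing.
\end{Thm}

\begin{Rem}
Here is the idea. By Bessel's inequality, $K$ independent observations cannot each explain more than a fraction $1/K$ of the variance of one random variable. We exhibit $K$ well-separated blocks of $\{X_i\}$, each of which explains a fraction at least of order $K^{(2H-2)r}\gg1/K$ of the variance of one indicator. Conditional expectations of an indicator are bounded, so strong mixing applies to them directly.
\end{Rem}

Two textbook facts will be used. First, let $F=\sum b_kH_k$ and $G=\sum c_kH_k$ be square integrable for the standard Gaussian law, with $G$ of Hermite rank $r$. If $U,V$ are standardized and jointly Gaussian with correlation $\rho$, then (\citet{PT}, Chapter 5)
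\begin{equation}\label{eq:hermite}
\Cov[F(U),G(V)]=\sum_{k\ge r}k!\,b_kc_k\rho^k=r!\,b_rc_r\rho^r+O(|\rho|^{r+1}).
\end{equation}
The error bound holds for all $|\rho|\le1$, since $\sum k!\,|b_kc_k|<\infty$ by the Cauchy--Schwarz inequality. Second, Karamata's theorem (\citet{BGT}, Proposition 1.5.8) gives
\begin{equation}\label{eq:karamata}
\sum_{k=1}^n|\gamma(k)|^r\sim\frac{n\gamma(n)^r}{(2H-2)r+1},\qquad n\to\infty,
\end{equation}
for every $r\ge1$ satisfying (\ref{eq:rank}), and in particular for $r=1$.

\begin{proof}[Proof of Theorem \ref{Thm:main}]
Take $G(x)=Q(P(x))$ and $F(x)=\I\{H_r(x)>0\}$. Then $r!\,b_r=\E\max(H_r(Z_0),0)>0$. Changing the sign of $Q$ if necessary, we also have $c_r>0$. Fix an integer $K\ge1$, let $n=2KN$ and $T=Z_1+\dots+Z_n$, and define
\[
\xi=F\Big(\frac{T}{\sqrt{\Var[T]}}\Big),\qquad
S_j=\sum_{i=(2j-1)N+1}^{2jN}Q(X_i),\qquad
\xi_j=\E[\xi\mid S_j],\qquad 1\le j\le K.
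\]
The estimates below hold for all large $N$. We write $\asymp$ when the ratio of the two sides lies between two positive constants. No constant depends on $K$, $N$, $i$ or $j$.

We first bound $\Var[\xi_j]$ from below. The sequence $\Gamma(n)=\sum_{k=1}^n\gamma(k)$, with $\Gamma(0)=0$, eventually increases to infinity, and $\Gamma(n)\asymp n\gamma(n)$ by (\ref{eq:karamata}). Hence, for $1\le i\le n$,
\[
\Cov[T,Z_i]=1+\Gamma(i-1)+\Gamma(n-i)\asymp n\gamma(n),
\]
because the larger of $i-1$ and $n-i$ lies in $[n/2,n]$. Summing over $i$ gives $\Var[T]\asymp n^2\gamma(n)$, so that $\Corr[T,Z_i]\asymp\gamma(n)^{1/2}\to0$. Now (\ref{eq:hermite}) and (\ref{eq:karamata}) yield
\[
\Cov[\xi,S_j]\asymp N\gamma(n)^{r/2},\qquad
\Var[S_j]\le\Var[G(Z_0)]\,N\sum_{|k|<N}|\gamma(k)|^r\asymp N^2\gamma(N)^r.
\]
Since $\Cov[\xi_j,S_j]=\Cov[\xi,S_j]$, the Cauchy--Schwarz inequality gives, for a constant $c>0$,
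\begin{equation}\label{eq:diag}
\Var[\xi_j]\ge\frac{\Cov[\xi,S_j]^2}{\Var[S_j]}\ge c\,\Big(\frac{\gamma(2KN)}{\gamma(N)}\Big)^r.
\end{equation}

Next, $\xi_j$ is a function of $S_j$ with values in $[0,1]$, and distinct blocks are more than $N$ apart. So for $j\ne l$,
\begin{equation}\label{eq:offdiag}
\Cov[\xi_j,\xi_l]=\int_0^1\!\!\int_0^1\Cov\big[\I\{\xi_j>s\},\I\{\xi_l>t\}\big]\,ds\,dt\le\alpha(N).
\end{equation}
Using $\Cov[\xi,\xi_j]=\Var[\xi_j]$ and then (\ref{eq:diag}) and (\ref{eq:offdiag}), we get
\begin{align}
0\le\Var\Big[\xi-\sum_{j=1}^K\xi_j\Big]
&=\Var[\xi]-\sum_{j=1}^K\Var[\xi_j]+\sum_{j\ne l}\Cov[\xi_j,\xi_l]\label{eq:bessel}\\
&\le1-cK\Big(\frac{\gamma(2KN)}{\gamma(N)}\Big)^r+K^2\alpha(N).\notag
\end{align}
If $\{X_i\}$ were strong mixing, letting $N\to\infty$ would give $cK(2K)^{(2H-2)r}\le1$ for every $K$. By (\ref{eq:rank}), this is false for large $K$.
\end{proof}

\begin{Rem}
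The proof of \citet{BT}, the only earlier one we know of, combines three results:
\begin{enumerate}[(i)]
\item the variance asymptotics of \citet{Taqqu}, which come from (\ref{eq:hermite}) and (\ref{eq:karamata});
\item the hypercontractive moment inequality on Wiener chaos (\citet{Janson}, Theorem 5.10), which makes the squared normalized sums uniformly integrable;
\item Theorem 1.3 of \citet{Pel}, by which uniform integrability and strong mixing force the variance of the sums to be regularly varying with index $1$.
\end{enumerate}
The proof above keeps only the two facts behind (i). It never estimates a moment of order above two, and it involves no truncation, uniform integrability or convergence in distribution. Polynomials were required for (ii), which is why that restriction disappears.
\end{Rem}

\begin{Rem}
The general tools are classical. Separated blocks go back to Bernstein, and (\ref{eq:offdiag}) is the usual covariance bound for bounded variables (see \citet{Ibr}), obtained here from Hoeffding's identity. Applying Bessel's inequality to conditional expectations given nearly independent variables, as in (\ref{eq:bessel}), is the idea of the probabilistic large sieve of \citet{Renyi}. What we add is its application to an indicator determined by the Gaussian sum $T$.
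\end{Rem}

Since $Q$ may now be discontinuous, one can look at the Hermite ranks of the indicators $\I\{P(x)\le t\}$, as \citet{DT} do for empirical processes. This extends the examples $P=H_m$ in Proposition 3 of \citet{BT} to general polynomials.

\begin{Pro}\label{Pro:poly}
Let $\{Z_i\}$ satisfy (\ref{eq:cov}) and let $P$ be a non-constant polynomial. Then $\{P(Z_i)\}$ is not strong mixing if at least one of the following holds:
\begin{enumerate}[(a)]
\item $H>3/4$.
\item $P$ is not an even function.
\end{enumerate}
\end{Pro}

\begin{proof}
We may assume that the leading coefficient of $P$ is positive. For large $t$, the set $\{x:P(x)\le t\}$ is then an interval with endpoints $-\infty\le a<0<b<\infty$. Take $Q(x)=\I\{x\le t\}$ and let $\phi$ be the standard normal density. Then
\[
\E[Q(P(Z_0))H_1(Z_0)]=\phi(a)-\phi(b),\qquad
\E[Q(P(Z_0))H_2(Z_0)]=a\phi(a)-b\phi(b)<0,
\]
where the terms involving $a$ are $0$ if $a=-\infty$. Thus $r\le2$, and (\ref{eq:rank}) holds in case (a).

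If $r=2$ for all large $t$, then $a=-b$ and $P(-b)=t=P(b)$ for infinitely many $b$, so $P$ is even. In case (b) we can therefore choose $t$ with $r=1$, and (\ref{eq:rank}) holds because $H>1/2$. In both cases Theorem \ref{Thm:main} applies.
\end{proof}

\begin{Rem}
For polynomials $P$, Proposition \ref{Pro:poly} lists all the cases covered by Theorem \ref{Thm:main}. Indeed, if $P$ is even then so is $Q(P(x))$, whence $r\ge2$, and (\ref{eq:rank}) fails when $H\le3/4$. We make no claim about strong mixing in that case.
\end{Rem}

\end{document}
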